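\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\slab}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\dist}{dist}

\title{Almost-Sure Linear Convergence of Non-convex Demixing,\\
with or without Over-relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study proximal alternating minimization for separating two structured
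components from noisy nonlinear observations. Its convergence theory
asks for step sizes strictly below the reciprocal Lipschitz constant
(over-relaxation). Linear rates also need a Kurdyka--\L{}ojasiewicz (KL)
exponent of $1/2$, which is usually obtained from special structure or
restricted convexity. We prove that noise in the observations removes
the first requirement and supplies the second. The key is an error bound
for the fitted measurements that holds for every tame penalty and almost
every data set. It reduces the KL exponent of the objective to that of
the penalty plus a linear function. The exponent is therefore $1/2$ at
all critical points for SCAD, MCP, $\ell_q$, $\ell_0$, nuclear-norm,
Schatten-$q$ and rank penalties, with an arbitrary sensing operator and
any number of observations. The same holds for factorized models and,
with a random sensing matrix, for the Huberized nonlinear loss. In these
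problems every bounded run converges linearly, even at the critical step
size. For arbitrary tame penalties every bounded run has finite length;
in particular, alternating projections between two compact semialgebraic
sets converge from every starting point after almost every translation
of one set. The exceptional null set cannot be removed: on it the
iteration can simulate any continuous semialgebraic dynamical system on
a compact set, and its convergence is undecidable.
\end{abstract}

\section{Introduction}\label{sec:intro}

A nonlinear demixing problem asks for two structured vectors
$w^\ast,z^\ast$, given the measurements
\begin{equation}\label{eq:model}
y_i=g\bigl(\inner{a_i}{\Phi w^\ast+\Psi z^\ast}\bigr)+e_i,
\qquad i=1,\dots,m .
\end{equation}
The usual estimators add one non-convex penalty or constraint per
component to a smooth loss, and are computed by proximal gradient steps.
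Soltani and Hegde \cite{sh} use hard thresholding. Takbiri \cite{tak}
uses a Huberized loss with SCAD, MCP or $\ell_q$ penalties, and minimizes
it by NLD-PALM, a variant of the two-block method of \cite{bst}. The
convergence theorem in \cite{tak} carries two conditions. The proximal
modulus must exceed the descent constant by a factor $\eta>1$, which is
argued there to be necessary because the sufficient-decrease estimate
vanishes at $\eta=1$. And the linear rate needs KL exponent $1/2$, which
is tied there to restricted strong convexity, hence to a sample size, an
incoherence condition and a neighborhood of the truth.

Both conditions reflect limits of the general theory
\cite{abrs,abs,bst}. Exponent $1/2$ is known for piecewise quadratic
objectives and for certain convex composites \cite{lt,lp}. For
nuclear-norm regularization the corresponding error bound holds under
strict complementarity and can fail without it \cite{zs}. For
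rank-constrained least squares with a general operator, the exponent
obtained in \cite{ylp} is exponentially close to $1$ in the dimension.
Drusvyatskiy, Ioffe and Lewis \cite{dil-gen} show that a semialgebraic
problem becomes nondegenerate after adding a generic linear function of
\emph{all} its variables. Noise does not provide such a perturbation. It
has only $m$ degrees of freedom, and even a random sensing matrix sees
only the sum $\Phi w+\Psi z$. Critical points can stay non-isolated for
all data.

The case $\eta=1$ contains alternating projections between two
non-convex sets. For semialgebraic sets, \cite{dil-ap} proves local
linear convergence near the intersection after a generic translation,
and local subsequence convergence in general. Convergence of the whole
sequence under a regularity assumption is proved in \cite{nr}, and in
\cite{noll} for sets that need not intersect. Noisy demixing has a
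nonzero residual, which corresponds to disjoint sets. We know of no
earlier theorem that gives convergence in that case, from every starting
point, without regularity of either set.

\subsection{Contributions}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Algorithm (Sec.~\ref{sec:algorithm}).} For almost every
data set, every bounded run has finite length, with or without
over-relaxation, for arbitrary tame penalties. The rate is linear for
the standard sparse and low-rank penalties (Theorem~\ref{thm:conv}).
This covers the estimator of \cite{tak} for every $m\ge5$, with no
sparsity, incoherence or localization assumption
(Corollary~\ref{cor:huber}).
\item \textbf{Error bound (Sec.~\ref{ssec:eb}).} For almost every data
set, near each level of the objective, the fitted measurements lie
within a constant times the subgradient norm of a single vector
(Theorem~\ref{thm:eb}). No convexity or constraint qualification is
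used.
\item \textbf{KL exponent (Sec.~\ref{ssec:exp}).} For almost every data
set the exponent is bounded by that of a Lagrangian in which the loss is
replaced by a linear function (Theorem~\ref{thm:exp}). For linear
sensing this decouples the components and removes the operator from the
calculation.
\item \textbf{Sharpness (Sec.~\ref{sec:examples}).} For exceptional data
the iteration at $\eta=1$ is dynamically universal, even though each of
its steps is uniquely determined (Theorem~\ref{thm:univ}). So
over-relaxation is indeed necessary for a guarantee that covers all tame
problems and all data, but only because of a null set.
\end{enumerate}
Proofs are in the main text, except for the penalty calculus in
Appendix~\ref{app:pen}.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Model and assumptions}

Write $\beta=(w,z)=(\beta_1,\beta_2)\in\R^N$. We minimize
\begin{equation}\label{eq:objective}
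F(\beta)=f(\beta)+P(\beta),\qquad
f(\beta)=\ell(G(\beta),y),\qquad P(\beta)=P_1(w)+P_2(z),
\end{equation}
and call $G(\beta)\in\R^m$ the \emph{fit}. For \eqref{eq:model},
$G(\beta)=AB\beta$ with $B=[\Phi\ \Psi]$, and the link is part of
$\ell$. Norms are Euclidean. A \emph{box} is a compact cube. The symbol
$\partial$ denotes the Fr\'echet subdifferential, so that
$\partial F=\nabla f+\partial P_1\times\partial P_2$. Constants $C$ may
change from line to line.

Fix an o-minimal structure containing the restricted analytic functions,
for instance $\R_{\mathrm{an},\exp}$. A map is \emph{tame} if its
restriction to every box is definable. All analytic and all
semialgebraic functions are tame.

\begin{assumption}[Tameness]\label{as:tame}
$G$ is $C^1$, the function $\ell:\R^m\times\R^m\to\R$ has a locally
Lipschitz gradient, and $P_1,P_2$ are proper and lower semicontinuous
(lsc), with values in $\R\cup\{+\infty\}$. All four are tame.
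\end{assumption}

\begin{assumption}[Loss and data]\label{as:loss}
One of the following holds.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item For every $y$ and every box in $\R^m$ there is $C$ with
$\norm{u-u'}\le C\norm{\nabla_y\ell(u,y)-\nabla_y\ell(u',y)}$ for $u,u'$
in the box. The map $G$ is fixed, and the \emph{data} are $y$.
\item $\ell(u,y)=\frac1m\sum_ih_\delta(y_i-g(u_i))$, where $h_\delta$ is
the Huber function with threshold $\delta>0$, $g$ is analytic on $\R$
with $g'>0$, and $m\ge5$. Moreover $G(\beta)=AB\beta$ with $B$ fixed,
and the \emph{data} are $(A,y)$.
\end{enumerate}
\end{assumption}

Case (a) contains least squares, and more generally
$\sum_ih(y_i-g(u_i))$ with $h,g\in C^2$, $h''>0$ and $g'>0$. It also
contains the loss $\sum_i(\Theta(u_i)-y_iu_i)$, $\Theta'=g$, of
\cite{sh}. ``Almost every'' refers to Lebesgue measure on the data. Such
statements hold with probability one under \eqref{eq:model} if the noise
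has a density and, in case (b), $A$ has a density and is independent of
the noise. The penalties are fixed before the data are drawn.

For an lsc function $h$, a box $K$ and a level $c\in\R$, define the slab
\[
\slab_h(K,c,\rho)=\{(\beta,v):\ \beta\in K,\ |h(\beta)-c|\le\rho,\
v\in\partial h(\beta)\}.
\]
We use the KL inequality in the following form
\cite[Thm.~14]{bdls}; see also \cite{abrs}. If $h$ is lsc and tame, then
for all $K,c$ there are $\rho>0$ and a continuous, concave, increasing
$\varphi$ on $[0,\rho]$, of class $C^1$ on $(0,\rho]$, with
$\varphi(0)=0$ and
\begin{equation}\label{eq:kl}
\varphi'(h(\beta)-c)\,\norm v\ge1
\quad\text{for }(\beta,v)\in\slab_h(K,c,\rho)\text{ with }h(\beta)>c .
\end{equation}
We also use dimension theory and four standard facts about definable
objects \cite{vdm}. A definable set of positive measure contains a ball.
A definable family of nonempty sets has a definable selection. A
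definable map on an open set is $C^2$ off a relatively closed definable
null set. A definable function of one variable is piecewise monotone,
and the number of pieces is bounded in definable families.

\subsection{Penalty family}

\begin{definition}[Exponent; the class $\Q$]\label{def:exp}
An lsc function $h$ \emph{has exponent} $\theta\in[\frac12,1)$ if for
all $K,c$ there are $C,\rho>0$ such that
$|h(\beta)-c|\le C\norm v^{1/\theta}$ on $\slab_h(K,c,\rho)$. The class
$\Q$ consists of the lsc functions $P$ such that $P+\inner\xi\cdot$ has
exponent $\frac12$ for every vector $\xi$.
\end{definition}

This implies the usual KL property with exponent $\theta$ at every
point. Call an lsc function \emph{piecewise quadratic} if its domain is
a finite union of relatively open polyhedra, on each of which it is a
polynomial of degree at most two.

\begin{proposition}[Penalty calculus]\label{prop:Q}
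The class $\Q$ contains:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=0pt]
\item every piecewise quadratic function;
\item every lsc function of one variable with finitely many breakpoints
that, on each remaining open interval, is $+\infty$, or affine, or $C^2$
with $|P''|$ bounded away from zero on bounded subsets;
\item separable sums and finite minima of members of $\Q$;
\item the function $W\mapsto p(\sigma(W))$ of the singular values of a
matrix, whenever $p\in\Q$ is invariant under signed permutations.
\end{enumerate}
\end{proposition}

Thus $\Q$ contains the $\ell_0$, $\ell_q$ $(0<q\le2)$, SCAD, MCP and
logarithmic penalties, with or without box constraints, and sparsity
constraints. By (iv) it contains their group versions, the nuclear and
Schatten-$q$ penalties, the rank, and rank constraints. Linear rates use
the next assumption; convergence alone does not.

\begin{assumption}[Structure]\label{as:struct}
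Either $G$ is affine and $P_1,P_2\in\Q$, or $G$ is a polynomial map of
degree at most two and $P_1,P_2$ are piecewise quadratic.
\end{assumption}

\section{Algorithm and Convergence}\label{sec:algorithm}

In this section $P_1,P_2$ are bounded below, and $G$ is affine in each
block when the other is held fixed. This allows $AB\beta$ as well as
matrix products $WZ$. We count single block updates, and write
$F_k=F(\beta^k)$.

\begin{framed}
\noindent\textbf{Algorithm (two-block PALM).} Start from $\beta^0$ with
$F_0<\infty$. For $k=0,1,2,\dots$, let $b=1$ if $k$ is even and $b=2$ if
$k$ is odd, and let $b'$ be the other block.
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item Keep block $b'$. Let $\beta_b^{k+1}$ be any minimizer of
\[
\M_k(\xi)=f(\beta^k)+\inner{\nabla_bf(\beta^k)}{\xi-\beta_b^k}
+\tfrac{L_k}2\norm{\xi-\beta_b^k}^2+P_b(\xi)+P_{b'}(\beta^k_{b'}).
\]
\item Put $\Delta_k=\beta_b^{k+1}-\beta_b^k$ and
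$v_k=\nabla_bf(\beta^{k+1})-\nabla_bf(\beta^k)-L_k\Delta_k$. The modulus
$L_k$ must be such that
\begin{equation}\label{eq:test}
F_{k+1}+\kappa\norm{v_k}^2\le\M_k(\beta_b^{k+1}).
\end{equation}
\end{enumerate}
A \emph{run} is any such sequence, for some fixed $\kappa>0$ and some
bounds $0<L_{\min}\le L_k\le L_{\max}<\infty$.
\end{framed}

\begin{remark}[Both step rules are covered]\label{rem:steps}
\emph{Critical step, $\eta=1$.} Let $L_k$ be a Lipschitz constant of
$\nabla_bf$ as a function of block $b$. On that block,
$H=\frac{L_k}2\norm\cdot^2-f$ is convex with $2L_k$-Lipschitz gradient.
Its Bregman distance is therefore at least $1/(4L_k)$ times the squared
difference of its gradients \cite[Thm.~2.1.5]{nes}. This gives
\eqref{eq:test} with $\kappa=1/(4L_{\max})$.

\emph{Over-relaxation, $\eta>1$.} NLD-PALM takes $L_k=\eta L$, where
backtracking has accepted the descent inequality with constant $L$.
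Along a bounded sequence the trial steps are bounded, hence so are the
accepted constants, and $\norm{v_k}\le C\norm{\Delta_k}$. The slack
$\frac{\eta-1}2L\norm{\Delta_k}^2$ then gives \eqref{eq:test}.
\end{remark}

\begin{theorem}[Almost-sure convergence]\label{thm:conv}
Under Assumptions~\ref{as:tame} and~\ref{as:loss} there is a null set of
data, independent of the starting point and of the moduli, outside which
every bounded run has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=0pt]
\item $\norm{\beta^{k+1}-\beta^k}^2\le C(F_{k-1}-F_{k+2})$ for all large
$k$.
\item $\sum_k\norm{\beta^{k+1}-\beta^k}<\infty$, and the limit
$\beta^\infty$ satisfies $0\in\partial F(\beta^\infty)$.
\item Under Assumption~\ref{as:struct},
$\norm{\beta^k-\beta^\infty}\le Cr^k$ for some $r<1$.
\end{enumerate}
\end{theorem}

Part (i) is the sufficient-decrease property, recovered over a window of
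three updates. Runs are automatically bounded if $F$ is coercive or the
penalties include box constraints.

At $\eta=1$ a long step can leave the objective unchanged. We therefore
compare each step with a more cautious one that is never computed.
Comparisons of this kind are used for two-block methods in
\cite{gs,dil-ap}.

\begin{lemma}[Comparison points]\label{lem:shadow}
For any data and any bounded run, $F_k-F_{k+1}\ge\kappa\norm{v_k}^2$.
With $\omega_k=(F_{k-1}-F_{k+1})^{1/2}$, $k\ge1$, there are points
$\hat\beta^k$ and subgradients $\hat v_k\in\partial F(\hat\beta^k)$ such
that
\[
\norm{\hat\beta^k-\beta^k}+\norm{\hat v_k}\le C\omega_k,\qquad
|F(\hat\beta^k)-F_{k-1}|\le C\omega_k^2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:test} and
$\min\M_k\le\M_k(\beta_b^k)=F_k$. Let $\hat\xi$ minimize
$\M_k(\xi)+\frac{L_k}2\norm{\xi-\beta_b^k}^2$. Put
$\hat\Delta=\hat\xi-\beta_b^k$, and let $\hat\beta^k$ be $\beta^k$ with
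block $b$ replaced by $\hat\xi$. Then
\[
F_{k+1}\le\min\M_k\le\M_k(\hat\xi)\le F_k-\tfrac{L_k}2\norm{\hat\Delta}^2 .
\]
Hence $\norm{\hat\Delta}\le C\omega_k$ and
$|\M_k(\hat\xi)-F_{k-1}|\le\omega_k^2$. Since $F_k$ is bounded below,
the points $\beta^k$ and $\hat\beta^k$ lie in one box, on which
$\nabla f$ is Lipschitz. So
$|\M_k(\hat\xi)-F(\hat\beta^k)|\le C\norm{\hat\Delta}^2$, which proves
the bound on values.

Optimality of $\hat\xi$, and of the previous update, gives
\[
-\nabla_bf(\beta^k)-2L_k\hat\Delta\in\partial P_b(\hat\xi),\qquad
v_{k-1}-\nabla_{b'}f(\beta^k)\in\partial P_{b'}(\beta^k_{b'}).
\]
Adding $\nabla f(\hat\beta^k)$ yields
$\hat v_k\in\partial F(\hat\beta^k)$ with
$\norm{\hat v_k}\le C\norm{\hat\Delta}+\norm{v_{k-1}}\le C\omega_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We use Theorems~\ref{thm:eb} and~\ref{thm:exp} below, which do not
involve the algorithm. Take data outside the null set of
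Theorem~\ref{thm:eb}. Let $c=\lim F_k$ and $E_k=F_k-c$, and let $K$ be a
box containing all $\beta^k$ and $\hat\beta^k$. As $\omega_k\to0$, the
pair $(\hat\beta^k,\hat v_k)$ lies in any given slab
$\slab_F(K,c,\rho)$ for large $k$.

(i) The error bound \eqref{eq:eb} gives a vector $\bar u$ with
$\norm{G(\hat\beta^k)-\bar u}\le C\omega_k$, hence
$\norm{G(\beta^k)-\bar u}\le C\omega_k$. The partial Jacobian $D_bG$ is
the same at $\beta^k$ and $\beta^{k+1}$. By the definition of $v_k$,
\[
L_k\Delta_k=D_bG(\beta^k)^{\top}
\bigl[\nabla_u\ell(G(\beta^{k+1}),y)-\nabla_u\ell(G(\beta^k),y)\bigr]-v_k .
\]
Therefore $\norm{\Delta_k}\le C(\omega_k+\omega_{k+1})$, which is (i).

(ii) Let $k$ be large with $E_{k-1}>0$. If
$F(\hat\beta^k)-c\ge E_{k-1}/2$, then \eqref{eq:kl} and concavity give
$1\le C\omega_k\varphi'(E_{k-1}/2)$. Otherwise Lemma~\ref{lem:shadow}
gives $E_{k-1}\le C\omega_k^2$. In both cases
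$1\le C\omega_k\tilde\varphi'(E_{k-1})$, where
$\tilde\varphi(t)=\varphi(t/2)+\sqrt t$. Multiplying by $\omega_k$ and
using $\omega_k^2=E_{k-1}-E_{k+1}$ and concavity, we get
\[
\omega_k\le C\bigl[\tilde\varphi(E_{k-1})-\tilde\varphi(E_{k+1})\bigr].
\]
This is trivial if $E_{k-1}=0$. Thus $\sum\omega_k<\infty$, and the run
has finite length by (i). Pass to the limit in
$\M_k(\beta_b^{k+1})\le\M_k(\xi)$, using lower semicontinuity. For both
blocks and all $\xi$,
\[
P_b(\beta_b^\infty)\le P_b(\xi)
+\inner{\nabla_bf(\beta^\infty)}{\xi-\beta_b^\infty}
+\tfrac{L_{\max}}2\norm{\xi-\beta_b^\infty}^2 .
\]
Hence $0\in\partial F(\beta^\infty)$.

(iii) By Theorem~\ref{thm:exp}, $F$ has exponent $\frac12$. For large
$k$ this gives
\[
E_{k-1}\le|F(\hat\beta^k)-c|+C\omega_k^2\le C\omega_k^2
=C(E_{k-1}-E_{k+1}).
\]
So $E_k$ decays geometrically, and $\norm{\Delta_k}^2\le CE_{k-1}$ by
(i).
\end{proof}

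\begin{corollary}[Huberized demixing]\label{cor:huber}
In \eqref{eq:model}, let $A$ be standard Gaussian, let $m\ge5$, and let
the noise have a density and be independent of $A$. Let $g$ be analytic
with $g'>0$, for example $\tanh$. Let $\Phi,\Psi,w^\ast,z^\ast$ be
arbitrary. Use the Huberized loss with SCAD, MCP or $\ell_q$
$(0<q\le1)$ penalties. With probability one, every bounded run converges
linearly to a critical point, both for NLD-PALM with $\eta>1$ and at the
critical step size.
\end{corollary}

\begin{proof}
The pair $(A,y)$ has a density. Combine Theorem~\ref{thm:conv},
Proposition~\ref{prop:Q} and Remark~\ref{rem:steps}.
\end{proof}

\section{Almost-Sure Regularity Theory}\label{sec:theory}

\subsection{Geometry}

Let $\vt\in\R^d$ denote the data, and write
$F_\vt(\beta)=f(\beta,\vt)+P(\beta)$. In this subsection we need only
that $f$ is $C^1$, that $P$ is lsc, and that both are tame.

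Along a smooth branch of critical points with value $V(\vt)$, the
envelope theorem gives $\nabla_\vt f=\nabla V$. The next lemma extends
this identity, with a Lipschitz error, to all points whose value is near
$V(\vt)$, however far they are from the branch. It is a nonsmooth form
of Thom's $(a_f)$ condition, and the proof is a wing argument of the
kind used for that condition in \cite{kr,loi}.

\begin{lemma}[Stable envelope identity]\label{lem:env}
Let $K$ be a box, $U\subset\R^d$ an open ball, and $V:U\to\R$ a
definable $C^1$ function. For almost every $\vt\in U$ there is $\rho>0$
such that
\[
\rho\,\norm{\nabla_\vt f(\beta,\vt)-\nabla V(\vt)}\le\norm v
\qquad\text{on }\slab_{F_\vt}(K,V(\vt),\rho).
\]
\end{lemma}

\begin{proof}
Replacing $f$ by $f-V$, assume $V=0$. The set of $\vt$ for which the
claim fails is definable. If it is not null, it contains a ball, which
we call $U$ again. Definable selection gives maps $\beta(\vt,t)\in K$
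and $v(\vt,t)\in\partial F_\vt(\beta(\vt,t))$ on $U\times(0,1)$ such
that, with $\gamma(\vt,t)=F_\vt(\beta(\vt,t))$,
\begin{equation}\label{eq:wing}
|\gamma|\le t,\qquad \norm v<t\,\norm{\nabla_\vt f(\beta,\vt)} .
\end{equation}

\emph{Shrinking.} Suppose that a definable property of $(\vt,t)$ holds
for all small $t$, for each $\vt$ in a set of positive measure. Then for
some integer $j$ the definable set of $\vt$ for which it holds on
$(0,1/j)$ has positive measure, and so contains a ball. We apply this
three times, to arrange the following on a smaller domain
$U\times(0,t_0)$.

(1) \emph{$\beta$ and $\gamma$ are $C^1$.} The exceptional set is
definable and null, so its fiber over almost every $\vt$ is finite.

(2) \emph{$t\norm{\partial_t\beta}\le1$.} For fixed $\vt$, each
coordinate of $t\,\partial_t\beta$ has a limit in $[-\infty,\infty]$ as
$t\downarrow0$. The limit is zero because $\beta$ is bounded.

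(3) \emph{$\norm{D_\vt\beta}\le C_0$ for some $C_0$.} Along the lines of
$U\times\{t\}$ parallel to an axis, each coordinate of $\beta$ is
bounded and has a uniformly bounded number of monotone pieces. Hence
$\int_U\norm{D_\vt\beta(\vt,t)}\,d\vt\le C$ for all $t$. By Fatou's
lemma, the limit of $\norm{D_\vt\beta(\vt,t)}$ as $t\downarrow0$ is
finite for almost every $\vt$. It is less than some $C_0$ on a set of
positive measure.

\emph{Chain rule.} The function $P\circ\beta=\gamma-f(\beta,\vt)$ is
$C^1$, and $v-\nabla_\beta f\in\partial P(\beta)$. The subgradient
inequality, applied in both directions along any line, shows that the
derivative of $P\circ\beta$ is the pairing of $v-\nabla_\beta f$ with the
derivative of $\beta$. Therefore
\[
\nabla_\vt\gamma=\nabla_\vt f+(D_\vt\beta)^{\top}v,\qquad
\partial_t\gamma=\inner v{\partial_t\beta}.
\]
Take $t_0\le1/(2C_0)$. Then \eqref{eq:wing}, (2) and (3) give
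\begin{equation}\label{eq:speed}
\norm{\nabla_\vt\gamma}\ge\tfrac12\norm{\nabla_\vt f}>0,\qquad
|\partial_t\gamma|\le\norm v/t\le2\norm{\nabla_\vt\gamma}.
\end{equation}

\emph{Transport.} Let $t_1<t_0$, and let $\vt_1\in U$ have distance more
than $2t_1$ from the boundary of $U$. Consider
\[
\vt'(t)=-\frac{\partial_t\gamma}{\norm{\nabla_\vt\gamma}^2}\,
\nabla_\vt\gamma,\qquad\vt(t_1)=\vt_1 .
\]
By \eqref{eq:speed} the right side is continuous and has norm at most
$2$. Peano's theorem gives a solution on all of $(0,t_1]$ that stays in
$U$. Along it $\gamma$ is constant and $|\gamma|\le t$, so
$\gamma(\vt_1,t_1)=0$. The admissible pairs $(\vt_1,t_1)$ form a
nonempty open set. On that set $\nabla_\vt\gamma=0$, contradicting
\eqref{eq:speed}.
\end{proof}

\begin{lemma}[All levels at once]\label{lem:score}
For almost every $\vt$, for every box $K$ and every $c\in\R$, there are
$s\in\R^d$ and $C,\rho>0$ with
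$\norm{\nabla_\vt f(\beta,\vt)-s}\le C\norm v$ on
$\slab_{F_\vt}(K,c,\rho)$.
\end{lemma}

\begin{proof}
By countable exhaustion we may fix $K$ and restrict $\vt$ to a box. The
pairs $(\vt,c)$ for which no $s,C,\rho$ exist form a definable set.
Suppose that its projection to $\vt$ is not null. Then the set contains
the graph of a definable $C^1$ function $V$ on a ball. This contradicts
Lemma~\ref{lem:env}, which provides $s=\nabla V(\vt)$.
\end{proof}

\subsection{Main error bound}\label{ssec:eb}

\begin{theorem}[Error bound for the fit]\label{thm:eb}
Let Assumptions~\ref{as:tame} and~\ref{as:loss} hold. For almost every
data set, for every box $K$ and every $c\in\R$, there are
$\bar u\in\R^m$ and $C,\rho>0$ such that
\begin{equation}\label{eq:eb}
\norm{G(\beta)-\bar u}\le C\norm v\qquad\text{on }\slab_F(K,c,\rho).
\end{equation}
\end{theorem}

In particular, critical points with the same objective value have the
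same fit. In the convex theory of Luo and Tseng \cite{lt}, uniqueness of
the fit comes from strict convexity of the loss. Here it comes from the
noise, and the penalty is an arbitrary tame function.

Call $(\bar\beta,c)$ a \emph{critical pair} in $K$ if there are
$\beta^{(j)}\in K$ and $v^{(j)}\in\partial F(\beta^{(j)})$ with
$\beta^{(j)}\to\bar\beta$, $F(\beta^{(j)})\to c$ and $v^{(j)}\to0$.

\begin{proof}
Take data as in Lemma~\ref{lem:score}. If there is no critical pair at
level $c$, then $\norm v$ is bounded away from zero on a thin slab, and
\eqref{eq:eb} holds for any $\bar u$. Otherwise let $(\bar\beta,c)$ be a
critical pair and put $\bar u=G(\bar\beta)$. Passing to the limit in
Lemma~\ref{lem:score} identifies $s$, so on the slab
\begin{equation}\label{eq:score}
\norm{\nabla_\vt f(\beta,\vt)-\nabla_\vt f(\bar\beta,\vt)}\le C\norm v .
\end{equation}
In case (a), $\nabla_\vt f=\nabla_y\ell(G(\beta),y)$, and
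Assumption~\ref{as:loss}(a) turns \eqref{eq:score} into \eqref{eq:eb}.
Case (b) is completed in Sec.~\ref{ssec:huber}.
\end{proof}

\subsection{The KL exponent}\label{ssec:exp}

\begin{theorem}[Transfer of the exponent]\label{thm:exp}
Let Assumptions~\ref{as:tame} and~\ref{as:loss} hold, and take data
outside the null set of Theorem~\ref{thm:eb}. If the Lagrangian
$P+\inner sG$ has exponent $\theta\in[\frac12,1)$ for every $s\in\R^m$,
then $F$ has exponent $\theta$. In particular, under
Assumption~\ref{as:struct}, $F$ has exponent $\frac12$.
\end{theorem}

\begin{proof}
Fix $K$ and $c$, and take $\bar u$ from \eqref{eq:eb}. Put
\[
s=\nabla_u\ell(\bar u,y),\qquad\mathcal L=P+\inner sG,\qquad
c'=c-\ell(\bar u,y)+\inner s{\bar u}.
\]
Let $(\beta,v)$ be in the slab and $u=G(\beta)$. Since $\nabla\ell$ is
locally Lipschitz, \eqref{eq:eb} gives
\[
\bigl|(F(\beta)-c)-(\mathcal L(\beta)-c')\bigr|
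=\bigl|\ell(u,y)-\ell(\bar u,y)-\inner s{u-\bar u}\bigr|\le C\norm v^2 .
\]
For the same reason, the vector
$v'=v-DG(\beta)^{\top}(\nabla_u\ell(u,y)-s)\in\partial\mathcal L(\beta)$
has norm at most $C\norm v$. If $\rho$ and $\norm v$ are small, then
$(\beta,v')$ lies in the slab on which the exponent inequality for
$\mathcal L$ at level $c'$ holds. Hence
\[
|F(\beta)-c|\le C\norm{v'}^{1/\theta}+C\norm v^2\le C\norm v^{1/\theta}.
\]
If $\norm v$ is not small, this inequality is trivial.

Under Assumption~\ref{as:struct}, $\mathcal L$ is either a member of
$\Q$ plus an affine function, or piecewise quadratic. It has exponent
$\frac12$ by Proposition~\ref{prop:Q}.
\end{proof}

\begin{remark}[The class $\Q$ cannot be enlarged]
Suppose that $P_1+\inner\xi\cdot$ does not have exponent $\frac12$. Take
$f=\frac12\norm{w+z-y}^2$ and $P_2=-\inner\xi\cdot\in\Q$. In the
variables $w$ and $\zeta=w+z-y-\xi$,
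\[
F=\tfrac12\norm\zeta^2+P_1(w)+\inner\xi w+\mathrm{const}.
\]
So $F$ fails to have exponent $\frac12$ for every $y$.
\end{remark}

\subsection{The Huberized loss}\label{ssec:huber}

Outside the Huber band the derivative in $y_i$ is constant, and gives no
control of $u_i$. We recover that control from the derivative in $A$.

\begin{proof}[Proof of Theorem~\ref{thm:eb} in case (b)]
Multiply $F$ by $m$. Write $x=B\beta$, $u=Ax$,
$\psi_i=h_\delta'(y_i-g(u_i))$ and $q_i=\psi_ig'(u_i)$. Then
\[
\nabla_yf=\psi,\qquad\nabla_Af=-qx^{\top}.
\]
Bars denote values at $\bar\beta$. Fix $K$ and a box of data. Let $R$
bound all $|u_i|$ there, and let $I$ be a compact interval containing
every ratio of two values of $g'$ on $[-R,R]$. The function
\[
\chi(t,\tau)=\frac{t\,g'(t\tau)-g'(\tau)}{t-1}
\]
extends analytically to $\R^2$, and $\chi(t,0)=g'(0)>0$. For each $t$ it
therefore has finitely many zeros $\tau\in[-R,R]$. Consequently the
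definable set
\[
\Gamma=\{u\in[-R,R]^m:\ \text{for some }t\in I,\
\chi(t,u_i)=0\text{ for all }i\}
\]
has dimension at most one, and $0\notin\Gamma$.

\emph{Step 1: for almost every $(A,y)$, no critical pair has both
$\bar u\in\Gamma$ and $|\bar\psi_i|=\delta$ for all $i$.} Otherwise, on
some ball of data, there is a definable $C^2$ selection $(\bar\beta,V)$
of such pairs with $\bar\psi$ constant. Lemma~\ref{lem:env} and
continuity give $\nabla_AV=-\bar q\bar x^{\top}$ on this ball. The
Jacobian $D\bar u$ has rank at most one because $\bar u\in\Gamma$. So
does $D\bar q$, because $\bar q$ is a smooth function of $\bar u$.

Fix a point of the ball, and let $x_0$ be the value of $\bar x$ there.
Since $m\ge5$, there is a unit vector $e$ orthogonal, at this point, to
$\bar u$, to $\bar q$, and to the ranges of $D\bar u$ and $D\bar q$. Let
a dot denote differentiation in the constant direction
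$\dot A=ex_0^{\top}$, $\dot y=0$. Then
$\dot V=-\inner{\bar q}e\inner{\bar x}{x_0}$. The first factor vanishes
at our point together with its gradient, so $\nabla\dot V=0$ there. By
symmetry of second derivatives,
$\dot{\bar q}\,x_0^{\top}+\bar q\,\dot{\bar x}^{\top}=0$. As
$\bar q\ne0$, we get $\dot{\bar x}=\alpha x_0$ for a scalar $\alpha$.
Thus
\[
\dot{\bar u}=\dot Ax_0+A\dot{\bar x}=\norm{x_0}^2e+\alpha\bar u .
\]
Taking the inner product with $e$ gives $x_0=0$. Then
$\bar u=0\notin\Gamma$, a contradiction.

\emph{Step 2: the bound.} Take data as in Lemma~\ref{lem:score} and
Step~1, with $y_i\ne g(0)$ for all $i$. Let $(\bar\beta,c)$ be a critical
pair. On the slab, \eqref{eq:score} gives
\begin{equation}\label{eq:hub}
\psi=\bar\psi+O(\norm v),\qquad
\bar\psi_i\,\bigl[g'(u_i)x-g'(\bar u_i)\bar x\bigr]=O(\norm v)
\quad\text{for all }i .
\end{equation}
Call $i$ an \emph{inlier} if $|\bar\psi_i|<\delta$. For an inlier,
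$\psi_i$ is a monotone function of $u_i\in[-R,R]$ with nonzero
derivative at $\bar u_i$, so $u_i=\bar u_i+O(\norm v)$. If all indices
are inliers, we are done.

Otherwise choose $j$ with $|\bar\psi_j|=\delta$, and put
$t=g'(\bar u_j)/g'(u_j)\in I$. By \eqref{eq:hub},
$x=t\bar x+O(\norm v)$, and so $u=t\bar u+O(\norm v)$. This proves
\eqref{eq:eb} if $\bar x=0$. If $\bar x\ne0$, it remains to show that
$t-1=O(\norm v)$. Substituting into \eqref{eq:hub} gives
\begin{equation}\label{eq:chi}
(t-1)\,\chi(t,\bar u_i)=O(\norm v)\qquad\text{whenever }\bar\psi_i\ne0 .
\end{equation}
There are three cases.
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item Some inlier has $\bar u_i\ne0$. Then $(t-1)\bar u_i=O(\norm v)$.
\item Some inlier has $\bar u_i=0$. Then $\bar\psi_i\ne0$ because
$y_i\ne g(0)$, and \eqref{eq:chi} applies with $\chi(t,0)=g'(0)>0$.
\item There is no inlier. Then $\bar u\notin\Gamma$ by Step~1. Hence
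$\min_{t\in I}\max_i|\chi(t,\bar u_i)|>0$, and \eqref{eq:chi} applies to
every $i$.
\end{itemize}
In each case $t-1=O(\norm v)$. A countable union over boxes completes
the proof.
\end{proof}

\section{Examples and Counterexamples}\label{sec:examples}

\textbf{Sparse plus low rank.} Let $\mathcal A$ be any linear map on
matrices, for instance sampling on an arbitrary pattern, and let
\[
F=\tfrac12\norm{\mathcal A(W+Z)-y}^2+P_1(W)+P_2(Z),
\]
with any of the low-rank and sparse penalties or constraints listed after
Proposition~\ref{prop:Q}. For almost every $y$, the function $F$ has
exponent $\frac12$ and every bounded run converges linearly. Taking
$P_2$ to be the indicator of $\{0\}$ gives the same conclusions for
one-block methods, such as projected gradient for rank-constrained matrix
completion. No restricted isometry property is involved, and the rank
bound need not be correct.

\smallskip\noindent\textbf{Factorized models.} The second alternative of
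Assumption~\ref{as:struct} covers $G=\mathcal A(WZ)$ and
$G=\mathcal A(WW^{\top})$, with sparsity, nonnegativity, ridge, SCAD or
MCP terms. The least-squares objective has exponent $\frac12$ for almost
every $y$, at any width of the factors. Theorem~\ref{thm:conv} applies
to the first map. In particular, bounded runs for sparse nonnegative
matrix factorization, the application treated in \cite{bst}, converge
linearly for almost every data matrix.

\smallskip\noindent\textbf{Alternating projections.} Take
$f=\frac12\norm{w-z-y}^2$, indicator penalties and $L_k=1$. Then
$v_k=0$, \eqref{eq:test} is an equality, and the updates are nearest-point
projections. Theorem~\ref{thm:conv} gives the following global statement.

\begin{corollary}\label{cor:ap}
Let $X,Y\subset\R^n$ be nonempty closed tame sets, with $X$ bounded. For
almost every $y$, every sequence of alternating projections between $X$
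and $Y+y$ has the property that its points in $X$, and its points in
$Y+y$, each converge with finite length. The sets need not intersect, and
ties may be broken arbitrarily. The rate is linear if both indicator
functions belong to $\Q$.
\end{corollary}

\noindent\textbf{Exceptional data.} For a particular $y$, tameness alone
does not restrict the limiting dynamics.

\begin{theorem}[Universality at the critical step]\label{thm:univ}
Let $M\subset\R^d$ be compact and semialgebraic, and let $T:M\to\R^d$ be
continuous and semialgebraic. There are continuous injective
semialgebraic maps $\mathsf w,\mathsf z:M\times[0,1]\to\R^n$, for some
$n$, with the following property. Let $P_1,P_2$ be the indicators of
their images, and take $f=\frac12\norm{w+z-y}^2$, $y=0$ and $L_k=1$. Let
$p_{k+1}=T(p_k)$ be any orbit that stays in $M$, and start a run with
$z^0=\mathsf z(p_0,1)$. Then every subproblem has a unique minimizer.
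The $k$th update produces $\mathsf w(p_k,2^{-k})$ for odd $k$ and
$\mathsf z(p_k,2^{-k})$ for even $k$.
\end{theorem}

\begin{proof}
For $a=(p,t)$ and $a'=(p',t')$ in $M\times[0,1]$, define the symmetric
kernel
\[
\Lambda(a,a')=t^2-tt'+t'^2+(2t-t')^2\norm{p'-T(p)}^2
+(2t'-t)^2\norm{p-T(p')}^2 .
\]
Its first three terms equal $\frac34t^2+(t'-t/2)^2$. So if $t>0$ and
$T(p)\in M$, the unique minimizer over $a'$ is $(T(p),t/2)$.

Expanding the squares gives $\Lambda(a,a')=\inner{\phi(a)}{\pi(a')}$,
with continuous semialgebraic maps $\phi,\pi$ into a finite-dimensional
space. For a large integer $R$, put
\begin{align*}
\mathsf w(a)&=\Bigl(a,\ 0,\ \phi(a),\
\sqrt{R^2-\norm a^2-\norm{\phi(a)}^2},\ 0\Bigr),\\
\mathsf z(a')&=\Bigl(0,\ a',\ \pi(a'),\ 0,\
\sqrt{R^2-\norm{a'}^2-\norm{\pi(a')}^2}\Bigr).
\end{align*}
Both vectors have norm $R$, so
$\frac12\norm{\mathsf w(a)+\mathsf z(a')}^2=R^2+\Lambda(a,a')$. With
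$L_k=1$, each update minimizes $F$ exactly over its block. The claim
follows by induction from the symmetry of $\Lambda$.
\end{proof}

In all these runs the objective value converges geometrically. The
iterates, however, can behave as follows.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \emph{Chaos.} Take $T(p)=4p(1-p)$ on $[0,1]$.
\item \emph{Vanishing steps without convergence.} On
$\{\zeta\in\mathbb C:|\zeta|=1\}\times[0,1]$, take
$T(\zeta,\epsilon)=\bigl(\zeta\frac{1+i\epsilon}{1-i\epsilon},
\frac\epsilon{1+\epsilon}\bigr)$ and $\epsilon_0=1$. The rotation angles
$2\arctan\frac1{k+1}$ tend to zero and have infinite sum. The steps of
the run tend to zero, and its cluster set is a closed curve.
\item \emph{Undecidability.} Fix a two-counter machine whose halting
problem is undecidable \cite{min}. Store a counter value $j$ as
$2^{-j}\in[0,\frac12]\cup\{1\}$. Add coordinates for the control state
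and for a clock modulo $3$ that stops when the machine halts. One
machine step is affine on each connected component of the resulting
compact set $M$. The run converges exactly when the machine halts. So
for one fixed pair of semialgebraic sets, no algorithm decides
convergence from a given algebraic starting point.
\end{itemize}
Any over-relaxation restores convergence in these examples \cite{bst}.
By Theorem~\ref{thm:conv}, so does almost every perturbation of $y$.

\begin{remark}[Three components]
Theorem~\ref{thm:conv} does not extend to three cyclically updated blocks
at $\eta=1$, by a version of Powell's example \cite{pow}. Let
$p(t)=|t|-t^2/2$ for $|t|\le1$ and $p(t)=\frac12$ otherwise. Let
$F=\frac12(y-\beta_1-\beta_2-\beta_3)^2+\sum_jp(\beta_j)$, with any
$y\in(1,3)$. When two coordinates sum to $y-1$, every value in $[0,1]$
minimizes $F$ in the third. For small $\epsilon>0$, exact block
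minimization can therefore cycle through the points
$\frac{y-1}2(1,1,1)+\epsilon s$, with sign patterns
\[
s=(-+-),\ (++-),\ (+--),\ (+-+),\ (--+),\ (-++).
\]
The proofs of Theorems~\ref{thm:eb} and~\ref{thm:exp} apply to any
number of blocks.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For almost every data set, the fit of a tame recovery problem obeys a
Lipschitz error bound at every level of the objective. This gives
sufficient decrease at the critical step size, and KL exponent $1/2$ for
the standard sparse and low-rank penalties. The results assume bounded
runs. They do not cover noiseless data, which may lie in the exceptional
set, and they say nothing about the statistical accuracy of the limit.
The constants are not explicit. The main open question is how the linear
rate depends on the dimension and on the noise level.

\appendix

\section{Penalty calculus}\label{app:pen}

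An lsc function $h$ has exponent $\frac12$ if and only if, for every box
$K$ and every $R\in\R$, there are a finite set $\mathcal V\subset\R$ and
a constant $C$ such that
\begin{equation}\label{eq:finite}
\dist(h(\beta),\mathcal V)\le C\norm v^2
\qquad\text{whenever }\beta\in K,\ h(\beta)\le R,\ v\in\partial h(\beta).
\end{equation}
For the forward direction, cover $[\min_Kh,R]$ by finitely many of the
level intervals in Definition~\ref{def:exp}. For the converse, take
$R=c+1$, add $c$ to $\mathcal V$, and choose $\rho\le1$ smaller than half
the least gap in $\mathcal V$. It suffices to check \eqref{eq:finite} on
each of finitely many pieces of $K$. It is trivial on a piece where $h$
is constant, or where $\norm v$ is bounded away from zero.

\begin{proof}[Proof of Proposition~\ref{prop:Q}]
In each case, let $h$ be the given function plus a linear function.

(i) On a relatively open polyhedral piece, use orthonormal coordinates
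on its affine hull and write $h=\frac12\inner\zeta{H\zeta}+\inner
b\zeta+h_0$. The projection of $v$ onto the directions of the piece is
$H\zeta+b$. If $b$ is not in the range of $H$, this is bounded away from
zero. Otherwise $h$ differs from a constant by
$\frac12\inner{H\zeta+b}{H^\dagger(H\zeta+b)}=O(\norm v^2)$. This case is
classical; compare \cite{lp}.

(ii) Breakpoints and affine pieces are trivial. Let $J$ be a bounded
interval on which $|h''|\ge\mu>0$, so that $h'$ is monotone on $J$. We
may assume $\inf_J|h'|=0$. Then $h'$ tends to zero at some $t_0$ in the
closure of $J$. Let $h_0$ be the limit of $h$ at $t_0$ within $J$. For
$t\in J$ we have $|t-t_0|\le|h'(t)|/\mu$, and hence
$|h(t)-h_0|\le|h'(t)|\,|t-t_0|\le|h'(t)|^2/\mu$.

(iii) The subdifferential of a separable sum is the product of the
subdifferentials. Each summand is bounded below on $K$, hence bounded
above where $h\le R$. So \eqref{eq:finite} holds with the sumset of the
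finite sets of the summands. If $h=\min_jh_j$, then
$\partial h(\beta)\subset\partial h_j(\beta)$ for every $j$ attaining the
minimum. So \eqref{eq:finite} holds with the union of the finite sets.

(iv) Let $h(W)=p(\sigma(W))-\inner SW$, let $V\in\partial h(W)$, and write
$\sigma=\sigma(W)$. By the subdifferential formula of Lewis and Sendov
\cite{ls}, there are orthonormal systems $(l_j)$ and $(r_j)$ and a vector
$\xi\in\partial p(\sigma)$ with
\[
W=\sum_j\sigma_jl_jr_j^{\top},\qquad S+V=\sum_j\xi_jl_jr_j^{\top}.
\]
Put $\tilde S=\bigl(\begin{smallmatrix}0&S\\S^{\top}&0\end{smallmatrix}\bigr)$
and $e_j=(l_j,r_j)/\sqrt2$. Then
$\norm{\tilde Se_j-\xi_je_j}\le\norm V$. So $\tilde S$ has an eigenvalue
$\lambda_j$ with $|\lambda_j-\xi_j|\le\norm V$, and
$d_j=(\tilde S-\lambda_jI)e_j$ has norm at most $2\norm V$. It follows
that
\[
l_j^{\top}Sr_j-\lambda_j=\inner{e_j}{(\tilde S-\lambda_jI)e_j}
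=\inner{d_j}{(\tilde S-\lambda_jI)^\dagger d_j}=O(\norm V^2).
\]
Therefore, for $W$ in a box,
\[
h(W)=p(\sigma)-\inner\lambda\sigma+O(\norm V^2).
\]
The vector $\lambda$ ranges over a finite set that depends only on $S$.
Moreover, $\xi-\lambda$ is a subgradient of $p-\inner\lambda\cdot$ at
$\sigma$, of norm $O(\norm V)$. Applying \eqref{eq:finite} to these
finitely many tilts of $p$ proves \eqref{eq:finite} for $h$.
\end{proof}

\end{document}
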